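\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=teal,citecolor=teal]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\begin{document}
\title{Relaxed Proximal Point Algorithm: A Short Proof of the Tight Silver Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ma, Yang and Zhou proved tight $O(1/N^{\log_2\rho})$ bounds, where $\rho=1+\sqrt2$, for the \emph{relaxed proximal point algorithm} (RPPA) with the silver, right silver and left silver schedules. We give a short, self-contained proof of these bounds with the same constants. It rests on one observation: a run with the $m$-th silver schedule satisfies the classical three-point inequality of a single proximal step whose parameter is $\rho^m$ times larger. The induction step is a sum of three inequalities. It involves no multiplier matrix, no sum over the iterates and no inner product, and each rate follows in a few lines. We also recover those authors' bounds for constant and dynamic relaxation and for \emph{gradient descent} (GD).
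\end{abstract}

\noindent\textbf{Mathematical Subject Classifications}: 90C25, 65K05

\section{Introduction}

This paper concerns the convex program
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
in which $f\colon\R^d\to\R\cup\{\infty\}$ is proper, closed and convex and has a minimizer $x^\star$. For $\lambda>0$, let $\mathrm{Prox}_{\lambda f}(x)$ be the minimizer of $f(\cdot)+\frac1{2\lambda}\|\cdot-x\|^2$. Given $x^0\in\R^d$ and a schedule $\balpha=(\alpha_0,\dots,\alpha_{N-1})$ of positive numbers, RPPA computes
\begin{equation}\label{eq:rppa}
z^k=\mathrm{Prox}_{\lambda f}(x^k)\quad(0\le k\le N),\qquad
x^{k+1}=x^k+\alpha_k(z^k-x^k)\quad(0\le k<N),
\end{equation}
and returns $z^N$. Each proximal step also supplies a subgradient
\[
g^k:=(x^k-z^k)/\lambda\in\partial f(z^k).
\]

The choice $\alpha_k\equiv1$ is the proximal point algorithm, which has an $O(1/N)$ rate \cite{Gul91}. Wang, Ma, Yang and Zhou \cite{WMYZ} showed that relaxation alone improves the order to $O(1/N^{\log_2\rho})$, where $\log_2\rho\approx1.2716$. Their main result \cite[Thms.~5.3--5.5]{WMYZ} gives the exact worst case of three schedules under three measures. Our purpose is to prove it more simply. Table~\ref{tab:results} lists their RPPA bounds and where each is proved here.

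\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Schedule & Measure & Bound & In \cite{WMYZ} & Here\\
\midrule
Silver & $\|g^N\|$ & $D/(\lambda S)$ & Thm.~5.3 & Thm.~\ref{thm:main}(i)\\
Silver & $f(z^N)+\frac\lambda2\|g^N\|^2-f^\star$ & $D^2/(\lambda(4S-2))$ & Thm.~5.3 & Thm.~\ref{thm:main}(i)\\
Right silver & $f(z^N)-f^\star$ & $D^2/(4\lambda S)$ & Thm.~5.4 & Thm.~\ref{thm:main}(ii)\\
Left silver & $\|g^N\|^2$ & $(f(x^0)-f^\star)/(\lambda S)$ & Thm.~5.5 & Thm.~\ref{thm:main}(iii)\\
\midrule
Constant, $\alpha\le\sqrt2$ & $f(z^N)-f^\star$ & $D^2/(4\lambda S)$ & Thm.~3.1 & Thm.~\ref{thm:short}\\
Constant, $\alpha\le\sqrt2$ & $\|g^N\|$ & $D/(\lambda S)$ & Rmk.~3.1 & Thm.~\ref{thm:short}\\
Dynamic \cite{TV23} & $f(z^N)-f^\star$ & $D^2/(4\lambda S)$ & Thm.~4.1 & Thm.~\ref{thm:short}\\
\bottomrule
\end{tabular}
\caption{Tight bounds for RPPA, with $f^\star=f(x^\star)$, $D=\|x^0-x^\star\|$ and $S=1+\sum_{k<N}\alpha_k$. Statement numbers for \cite{WMYZ} refer to the arXiv version of October 2024.}
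\label{tab:results}
\end{table}

\subsection{Connection with gradient descent}

The Moreau envelope $f^\lambda(x)=\min_y\{f(y)+\frac1{2\lambda}\|y-x\|^2\}$ is convex and $(1/\lambda)$-smooth, and it has the same minimizers and minimum value as $f$. Along \eqref{eq:rppa} it satisfies
\begin{equation}\label{eq:envelope}
\nabla f^\lambda(x^k)=g^k,\qquad f^\lambda(x^k)=f(z^k)+\tfrac\lambda2\|g^k\|^2;
\end{equation}
see \cite[Sec.~6.7]{Bec17}. Hence RPPA is GD on $f^\lambda$, and \cite{WMYZ} uses this to import a certificate for GD. We work directly with $f$ and obtain the results for GD afterwards.

\subsection{Prior work on proofs of the silver rate}

Altschuler and Parrilo \cite{AP25} introduced the silver schedule for GD. They proved its rate by recursively gluing arrays of multipliers for the smooth interpolation inequalities. Grimmer, Shu and Wang \cite[Lem.~1]{GSW25a} found another identity of this type, with a $2^m\times2^m$ multiplier matrix. The proof in \cite{WMYZ} quotes that identity, transfers it to $f$, and adds further multipliers for each of the three schedules.

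The simplest earlier proofs of the silver rate that we know are the concatenation argument of Zhang and Jiang \cite{ZJ24} and the concurrent composition argument of Grimmer, Shu and Wang \cite{GSW25b}. Both show that a suitable class of schedules, called primitive or $s$-composable respectively, is closed under joining by one extra step. Our induction follows their pattern, with a different hypothesis. Section~\ref{sec:discussion} explains what we take from them and what the change saves.

More recently, Zhao \cite{Zha26} expressed $s$-composability as an energy inequality for RPPA, Chikhi \cite{Chi26} used it to obtain sharp RPPA bounds, and \cite{Rand26} extended the join to randomized schedules. We have not consulted the full texts of the last two works. Varying the comparison point in an inequality, as we do below, is a known technique; see Zamani and Glineur \cite{ZG25} and Liu and Hu \cite{LH26}.

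\subsection{Contributions}

Our contribution is the proof. We claim no new schedule or rate.
\begin{enumerate}
\item We show that the three-point inequality of the proximal mapping reproduces itself under the silver recursion (Lemma~\ref{lem:silver}).
\item We deduce the main result of \cite{WMYZ} at full strength, including tightness (Theorem~\ref{thm:main}). The whole argument consists of Sections~\ref{sec:pre} and~\ref{sec:silver-rppa}. It uses only convexity and the inclusion $g^k\in\partial f(z^k)$.
\item The same lemmas give the remaining convergence theorems of \cite{WMYZ}: those for constant and dynamic relaxation (Theorem~\ref{thm:short}) and the one for GD (Corollary~\ref{cor:gd}).
\end{enumerate}

\subsection{Notation and organization}

We write $f^\star=f(x^\star)$, $D=\|x^0-x^\star\|$ and $S=1+\sum_{k<N}\alpha_k$. A bound is \emph{tight} if it holds with equality for some objective and some starting point that is not a minimizer. Replacing $(f,\lambda)$ by $(\lambda f,1)$ preserves $x^k$ and $z^k$, and multiplies the function values and $g^k$ by $\lambda$. We therefore \emph{take $\lambda=1$ in all lemmas and in the proofs of Theorems~\ref{thm:short} and~\ref{thm:main}}. Then
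\begin{equation}\label{eq:split}
x^k=z^k+g^k,\qquad x^{k+1}=z^k-(\alpha_k-1)g^k.
\end{equation}
Thus over-relaxation is an explicit subgradient step from $z^k$ with stepsize $\alpha_k-1$.

Section~\ref{sec:pre} contains three short lemmas. Section~\ref{sec:short} treats relaxation parameters below $2$ and is not used afterwards. Section~\ref{sec:silver} proves the main theorem, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

Let $u\in\partial f(z)$, $t\ge0$ and $y\in\dom f$. Then
\begin{align}
2t\big(f(z)-f(y)\big)+t^2\|u\|^2&\le\|z+tu-y\|^2-\|z-y\|^2,\label{eq:implicit}\\
2t\big(f(z)-f(y)\big)-t^2\|u\|^2&\le\|z-y\|^2-\|z-tu-y\|^2.\label{eq:explicit}
\end{align}
Indeed, after the squares are expanded, each is $2t$ times the subgradient inequality $f(z)-f(y)\le\langle u,z-y\rangle$. The first is the classical three-point inequality for a proximal step from $z+tu$ to $z$ (see \cite{Gul91}). The second is the usual estimate for a subgradient step. We now keep the form of \eqref{eq:implicit} but allow any starting point.

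\begin{definition}
Let $r>0$. We call $(z,u)$ an \emph{$r$-proximal pair for $x$} if $u\in\partial f(z)$ and
\begin{equation}\label{eq:pair}
2r\big(f(z)-f(y)\big)+r^2\|u\|^2\le\|x-y\|^2-\|z-y\|^2\qquad\text{for all }y\in\dom f.
\end{equation}
\end{definition}

By \eqref{eq:split} and \eqref{eq:implicit}, $(z^k,g^k)$ is always a $1$-proximal pair for $x^k$. The next two lemmas place a subgradient step after and before a proximal pair, respectively.

\begin{lemma}[Upper bounds]\label{lem:upper}
Let $(z,u)$ be an $r$-proximal pair for $x$, with $r\ge1$. For all $t\ge0$ and $y\in\dom f$,
\begin{equation}\label{eq:after}
2(r+t)\big(f(z)-f(y)\big)+(r^2-t^2)\|u\|^2\le\|x-y\|^2-\|z-tu-y\|^2.
\end{equation}
In particular,
\begin{equation}\label{eq:three}
\|u\|\le\frac{\|x-x^\star\|}{r},\qquad
f(z)+\tfrac12\|u\|^2-f^\star\le\frac{\|x-x^\star\|^2}{4r-2},\qquad
f(z)-f^\star\le\frac{\|x-x^\star\|^2}{4r}.
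\end{equation}
\end{lemma}
\begin{proof}
Adding \eqref{eq:explicit} and \eqref{eq:pair} gives \eqref{eq:after}. For \eqref{eq:three}, take $y=x^\star$ and $t=0$, $r-1$, $r$ in turn.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $u\in\partial f(z)$ and $t\ge0$, and let $(w,v)$ be an $r$-proximal pair for $z-tu$. Then
\begin{equation}\label{eq:descent}
r^2\|v\|^2-t^2\|u\|^2\le(r-t)\big(f(z)-f(w)\big).
\end{equation}
\end{lemma}
\begin{proof}
Adding \eqref{eq:explicit} to the inequality \eqref{eq:pair} for $(w,v)$ gives
\[
2t\big(f(z)-f(y)\big)+2r\big(f(w)-f(y)\big)+r^2\|v\|^2-t^2\|u\|^2\le\|z-y\|^2-\|w-y\|^2.
\]
Average this over $y=z$ and $y=w$. The right-hand sides cancel, and \eqref{eq:descent} remains.
\end{proof}

Tightness comes from the standard example, which is also the one used in \cite[Lem.~2.3]{WMYZ}.

\begin{lemma}[Lower bounds]\label{lem:lower}
For any positive schedule, each of the following equalities holds on some instance of \eqref{eq:problem} with $D=1$ and a unique minimizer:
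\[
\|g^N\|=\frac DS,\quad
\|g^N\|^2=\frac{f(x^0)-f^\star}{S},\quad
f(z^N)+\tfrac12\|g^N\|^2-f^\star=\frac{D^2}{4S-2},\quad
f(z^N)-f^\star=\frac{D^2}{4S}.
\]
\end{lemma}
\begin{proof}
Let $f=\eta\|\cdot\|$ with $0<\eta\le1/S$, and let $\|x^0\|=1$. We have $\mathrm{Prox}_f(cx^0)=(c-\eta)x^0$ for $c\ge\eta$, and $1-\eta\sum_{i<k}\alpha_i\ge\eta$ for $k\le N$. By induction, $x^k=(1-\eta\sum_{i<k}\alpha_i)x^0$ and $g^k=\eta x^0$. Hence $\|g^N\|=f(x^0)=\eta$ and $f(z^N)=\eta(1-\eta S)$. Choose $\eta=1/S$ for the first two equalities, $\eta=1/(2S-1)$ for the third, and $\eta=1/(2S)$ for the fourth.
\end{proof}

\section{Tight analysis of RPPA with short steps}\label{sec:short}

Consider positive schedules that satisfy
\begin{equation}\label{eq:short}
\alpha_k^2-2\le(2-\alpha_k)\sum_{i<k}\alpha_i\qquad(0\le k<N).
\end{equation}
This condition forces $\alpha_k<2$. It holds for every constant schedule with $\alpha\le\sqrt2$, and equality for all $k$ defines the dynamic schedule of Teboulle and Vaisbourd \cite{TV23}. As in \cite{TV23,WMYZ}, we combine a descent inequality with the monotonicity of $\|g^k\|$. For $y=x^\star$, the potential below is the energy in \cite[Cor.~5.3]{Zha26}.

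\begin{theorem}[Constant and dynamic relaxation]\label{thm:short}
Under \eqref{eq:short}, RPPA satisfies the tight bounds
\[
f(z^N)-f^\star\le\frac{D^2}{4\lambda S},\qquad \|g^N\|\le\frac{D}{\lambda S}.
\]
\end{theorem}
\begin{proof}
Fix $y\in\dom f$, and put $r_k=1+\sum_{i<k}\alpha_i$ and
\[
E_k=2(r_k-1)\big(f(z^k)-f(y)\big)+(r_k^2-1)\|g^k\|^2+\|x^k-y\|^2.
\]
It suffices to show that $E_k$ is nonincreasing. Indeed, adding $E_N\le E_0$ to the $1$-proximal inequality at $x^N$ shows that $(z^N,g^N)$ is an $S$-proximal pair for $x^0$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} then apply.

Fix $k<N$. Write $r=r_k$, $t=\alpha_k-1\in(-1,1)$, $u=g^k$, $v=g^{k+1}$, $\Delta=f(z^k)-f(z^{k+1})$ and $\delta=\|u\|^2-\|v\|^2$. Condition \eqref{eq:short} becomes $2t^2\le(r-t)(1-t)$. By \eqref{eq:split} and the subgradient inequality,
\[
\|x^k-y\|^2-\|x^{k+1}-y\|^2\ge2(1+t)\big(f(z^k)-f(y)\big)+(1-t^2)\|u\|^2.
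\]
Since $r_{k+1}=r+t+1$, it follows that
\[
E_k-E_{k+1}\ge2(r+t)\Big[\Delta-(1+t)\|v\|^2+\tfrac12(r-t)\delta\Big].
\]
As $z^k-z^{k+1}=tu+v$, monotonicity of $\partial f$ gives $0\le2\langle u-v,tu+v\rangle=(1+t)\delta-(1-t)\|u-v\|^2$. Thus $\delta\ge0$. If $t\ge0$, Lemma~\ref{lem:descent} for the $1$-proximal pair $(z^{k+1},v)$ yields
\[
\Delta-(1+t)\|v\|^2\ge-\frac{t^2}{1-t}\,\delta\ge-\tfrac12(r-t)\delta.
\]
If $t<0$, then $\Delta\ge\langle v,tu+v\rangle\ge\|v\|^2+\frac t2(\|u\|^2+\|v\|^2)=(1+t)\|v\|^2+\frac t2\delta$. In both cases the bracket is nonnegative, and $r+t>0$.
\end{proof}

\section{Accelerating RPPA with silver stepsize schedules}\label{sec:silver}

The silver ratio $\rho=1+\sqrt2$ satisfies $\rho^2=2\rho+1$. Starting from the empty schedule $\pi^{(0)}$, the silver schedules \cite{AP25} are
\[
\pi^{(m+1)}=[\pi^{(m)},\,1+\rho^{m-1},\,\pi^{(m)}],\qquad m\ge0,
\]
so that $\pi^{(1)}=[\sqrt2]$. By induction, $\pi^{(m)}$ has $N=2^m-1$ and $S=\rho^m$. Let $\gamma_m>1$ solve $\gamma_m^2=\gamma_m+\rho^m$. The right and left silver schedules \cite{WMYZ} are
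\[
\overline\pi^{(m)}=[\pi^{(m)},\gamma_m],\qquad \underline\pi^{(m)}=[\gamma_m,\pi^{(m)}].
\]
Both have $N=2^m$ and $S=T_m:=\gamma_m+\rho^m=\gamma_m^2$, and $T_m/N^{\log_2\rho}\to1$ as $m\to\infty$.

\subsection{Tight convergence rates of RPPA}\label{sec:silver-rppa}

\begin{lemma}[A silver run acts as one long proximal step]\label{lem:silver}
Let $m\ge0$ and run RPPA with $\balpha=\pi^{(m)}$ from any $x^0$. Then $(z^N,g^N)$ is a $\rho^m$-proximal pair for $x^0$.
\end{lemma}
\begin{proof}
The case $m=0$ is \eqref{eq:implicit}. Assume the claim for $m$ and run $\pi^{(m+1)}$. Put
\[
n=2^m-1,\quad t=\rho^{m-1},\quad r=\rho t,\quad (z,u)=(z^n,g^n),\quad (w,v)=(z^{2n+1},g^{2n+1}).
\]
By the induction hypothesis, $(z,u)$ is an $r$-proximal pair for $x^0$, and $(w,v)$ is an $r$-proximal pair for $x^{n+1}=z-tu$. Add \eqref{eq:after} for the first pair to \eqref{eq:pair} for the second. For every $y\in\dom f$, this gives
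\begin{align*}
\|x^0-y\|^2-\|w-y\|^2
&\ge2(r+t)\big(f(z)-f(y)\big)+2r\big(f(w)-f(y)\big)+(r^2-t^2)\|u\|^2+r^2\|v\|^2\\
&=2\rho r\big(f(w)-f(y)\big)+(\rho r)^2\|v\|^2\\
&\qquad+2\rho\Big[(r-t)\big(f(z)-f(w)\big)+t^2\|u\|^2-r^2\|v\|^2\Big].
\end{align*}
The equality uses $\rho^2=2\rho+1$ and its consequences $2r+t=\rho r$, $r+t=\rho(r-t)$ and $r^2-t^2=2\rho t^2$. The bracket is nonnegative by Lemma~\ref{lem:descent}. Hence $(w,v)$ is a $\rho r$-proximal pair for $x^0$.
\end{proof}

We can now prove the main theorem. Recall from \eqref{eq:envelope} that $g^N=\nabla f^\lambda(x^N)$.

\begin{theorem}[Tight rates for the three silver schedules]\label{thm:main}
Let $m\ge0$, $\lambda>0$ and $x^0\in\R^d$. RPPA satisfies the following bounds, all of which are tight.
\begin{enumerate}
\item[(i)] If $\balpha=\pi^{(m)}$, then
\[
\|g^N\|\le\frac{D}{\lambda\rho^m},\qquad
f(z^N)+\frac\lambda2\|g^N\|^2-f^\star\le\frac{D^2}{\lambda(4\rho^m-2)},\qquad
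f(z^N)-f^\star\le\frac{D^2}{4\lambda\rho^m}.
\]
\item[(ii)] If $\balpha=\overline\pi^{(m)}$, then $f(z^N)-f^\star\le D^2/(4\lambda T_m)$.
\item[(iii)] If $\balpha=\underline\pi^{(m)}$ and $x^0\in\dom f$, then $\|g^N\|^2\le(f(x^0)-f^\star)/(\lambda T_m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r=\rho^m$, $\gamma=\gamma_m$ and $t=\gamma-1>0$. Then $r=\gamma t$, $r-t=t^2$ and $T_m=\gamma^2$.

(i) Combine Lemma~\ref{lem:silver} with \eqref{eq:three}.

(ii) By Lemma~\ref{lem:silver}, $(z,u)=(z^{N-1},g^{N-1})$ is an $r$-proximal pair for $x^0$, and $x^N=z-tu$. Let $y=(tz+x^\star)/\gamma$, a convex combination of $z$ and $x^\star$. Then
\[
\gamma(x^N-y)=z-ru-x^\star,\qquad \gamma^2\big(f(y)-f^\star\big)\le r\big(f(z)-f^\star\big).
\]
For the last proximal step, \eqref{eq:after} with both parameters equal to $1$ gives $4(f(z^N)-f(y))\le\|x^N-y\|^2$. Therefore
\[
4\gamma^2\big(f(z^N)-f^\star\big)\le4r\big(f(z)-f^\star\big)+\|z-ru-x^\star\|^2\le D^2,
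\]
where the last inequality is \eqref{eq:after} for $(z,u)$ at $x^\star$, with both parameters equal to $r$.

(iii) By Lemma~\ref{lem:silver}, $(z^N,g^N)$ is an $r$-proximal pair for $x^1=z^0-tg^0$. Dividing \eqref{eq:descent} by $t^2$ gives
\[
\gamma^2\|g^N\|^2\le\|g^0\|^2+f(z^0)-f(z^N)\le f(x^0)-f^\star,
\]
because $f(x^0)\ge f(z^0)+\langle g^0,x^0-z^0\rangle=f(z^0)+\|g^0\|^2$.

Lemma~\ref{lem:lower} gives tightness, with $S=\rho^m$ in (i) and $S=T_m$ in (ii) and (iii).
\end{proof}

Parts (i), (ii) and (iii) contain Theorems~5.3, 5.4 and 5.5 of \cite{WMYZ}, respectively. The third bound in (i) is the tight objective bound for $\pi^{(m)}$ that was left open after Theorem~5.3 there. We claim no priority for it, in view of \cite{Chi26}.

\subsection{Tight convergence rate of GD}

The next statement was conjectured by Luner and Grimmer \cite[Conj.~3.2]{LG24} and proved in \cite[Thm.~5.2]{WMYZ}.

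\begin{corollary}\label{cor:gd}
Let $h\colon\R^d\to\R$ be convex and $L$-smooth with a minimizer $x^\star$, and let $x^{k+1}=x^k-\frac{\alpha_k}{L}\nabla h(x^k)$ with $\balpha=\pi^{(m)}$. Then the following bounds hold and are tight:
\[
h(x^N)-h(x^\star)\le\frac{LD^2}{4\rho^m-2},\qquad \|\nabla h(x^N)\|\le\frac{LD}{\rho^m}.
\]
\end{corollary}
\begin{proof}
We use the classical fact that $h$ is a Moreau envelope with parameter $\lambda=1/L$. To see this, recall that the conjugate of a convex $L$-smooth function is $(1/L)$-strongly convex \cite[Thm.~5.26]{Bec17}. So $h^*-\frac\lambda2\|\cdot\|^2$ is proper, closed and convex, and thus equals $f^*$ for a proper, closed and convex $f$. Then $(f^\lambda)^*=f^*+\frac\lambda2\|\cdot\|^2=h^*$, which gives $h=f^\lambda$.

By \eqref{eq:envelope}, the points $x^k$ are the RPPA iterates for $f$, and Theorem~\ref{thm:main}(i) gives both bounds. The envelopes of the extremal instances for that theorem attain them.
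\end{proof}

\subsection{Discussion on the proof}\label{sec:discussion}

The closest earlier argument is that of Zhang and Jiang \cite[Sec.~3.1]{ZJ24}. They also add an inequality for each half of the run to a descent inequality between the two endpoints. Rewritten through \eqref{eq:envelope}, our \eqref{eq:descent} is the inequality in their Lemma~3.5. The idea of testing the second half at both endpoints appears in their proof, and it is implicit in the multipliers of \cite{GSW25a}.

The difference lies in the induction hypothesis. A primitive schedule in \cite{ZJ24} is defined by an inequality that retains a weighted sum of interpolation residuals over all iterates. To reach the descent inequality, these residuals are bounded at each endpoint, two more interpolation inequalities are added, and the inner products are expanded and cancelled. In \cite{GSW25b}, $s$-composability is defined by an endpoint inequality at a minimizer, but the joins are proved through an alternative characterization in the style of performance estimation.

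Hypothesis \eqref{eq:pair} removes these steps for two reasons. First, it holds for every $y$, so changing the comparison point is a substitution and the interior iterates can be forgotten. Second, it measures distance from the proximal point $z^N$ rather than from $x^N$. The function value, subgradient and distance then refer to the same point, which is why the distances in Lemma~\ref{lem:descent} cancel without being expanded. The same two lemmas also handle the right and left schedules, so the separate certificates and the vector identities of \cite[Lem.~5.4]{WMYZ} are not needed. The convex combination in part (ii) is the familiar one from accelerated methods \cite{Gul92}, and a similar move of the comparison point is used in \cite{LH26}.

The proof also shows where $\rho$ comes from. Suppose that $t\in(0,r)$ is left free in Lemma~\ref{lem:silver}. Eliminating $f(z)$ requires the weight $2(r+t)/(r-t)$ on \eqref{eq:descent}, while eliminating $\|u\|^2$ requires the weight $(r^2-t^2)/t^2$. These agree exactly when $(r-t)^2=2t^2$, that is, when $r/t=1+\sqrt2$.

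\section{Conclusion}\label{sec:conclusion}

Two runs that satisfy the three-point inequality with parameter $r$, joined by a subgradient step of size $r/\rho$, satisfy it with parameter $\rho r$. This fact and the two lemmas behind it give all the accelerated bounds of \cite{WMYZ} with their exact constants. Tightness here refers to each given schedule. We have not addressed which schedule is best for a given $N$; the computations in \cite[Sec.~5.3]{WMYZ} indicate that the right silver schedule is not always the best one.

\end{document}
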